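\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cD{{\cal D}}
\def\la{\langle}
\def\ra{\rangle}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{Convergent Expansions for Backward-Forward Problems and Their Elliptic Perturbations, with Applications to Markov-Modulated Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the steady state of a queue with Markov-modulated drift and diffusion coefficient $D\ge 0$. For a class of reversible inputs, which contains all finite superpositions of independent, non-identical on-off and Ornstein-Uhlenbeck sources, we give the Laplace transform, the moments and the boundary flux as explicit series in $(1+D)^{-1/2}$. The series converge for every $D$, even at $D=0$, where the problem is of backward-forward type. The bounds do not depend on the number of sources. A second series gives the distribution at $D=0$ for finite buffers and for non-reversible chains. For the elliptic problem of Knessl and Tier we also show that the mean queue length, as a function of $D$ at fixed scaled drift, satisfies no algebraic differential equation.
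\end{abstract}

\section{Introduction}

Suppose that a reflected Brownian motion has drift $\xi-a$, where $\xi$ is an Ornstein-Uhlenbeck process. The stationary density $F(x,\xi)$ satisfies
\begin{gather}
DF_{xx}+(a-\xi)F_x+F_{\xi\xi}+(\xi F)_\xi=0;\qquad x>0,\quad \xi\in\mathbb R,\label{pde}\\
DF_x(0,\xi)+(a-\xi)F(0,\xi)=0,\\
\int_{\mathbb R}\int_0^\infty F\,dx\,d\xi=1.\label{norm}
\end{gather}
Knessl and Tier \cite{KT} obtained this problem as the heavy traffic limit of a queue fed by many on-off sources. The spare capacity is $a>0$, and $D>0$ comes from the randomness of service. They reduced the problem to finding an eigenvector of an infinite matrix, and analyzed the limit $D\to\infty$. Dominici and Knessl used matched expansions for $D\to0$ in \cite{DK}, and for $a\to\infty$ in \cite{DK2}. They point out in \cite{DK} that for small $D$ the matrix must be truncated at a size of order $D^{-2}$, about 500 when $D=.1$.

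At $D=0$ the equation is forward parabolic on one side of $\xi=a$ and backward parabolic on the other. Knessl and Morrison \cite{KM} solved this case in terms of an infinite product (see also \cite{HDL}). Their formula is the analogue of that of Anick, Mitra and Sondhi \cite{AMS} for a fluid queue with $N$ identical sources. We know of no explicit solution for $0<D<\infty$.

The same difficulty occurs at $D=0$ once the sources have different time scales. The eigenvalues and eigenvectors can still be found \cite{Ko,SE}, but the boundary condition couples all of them. What is missing is the probability mass at $x=0$. This is computed from a linear system or a matrix Riccati equation \cite{LN}, and $N$ different sources have $2^N$ states. Finite models with $D>0$ are treated in a similar way \cite{KK}.

We shall solve these problems by a regular perturbation of reflected Brownian motion. Let $\xi_t$ be a stationary Markov process with law $\pi$ and generator $-A$, let $v$ be a real function of mean zero, and let $W$ be an independent standard Brownian motion. We set
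\begin{equation}
S_t=\int_0^t v(\xi_s)\,ds,\qquad X=\sup_{t\ge0}\bigl(S_t-at+\sqrt{2D}\,W_t\bigr).\label{X}
\end{equation}
Then $(X,\xi_0)$ is the steady state of the queue modulated by the time reversal of $\xi$. The problem (\ref{pde})-(\ref{norm}) has $A=-\partial_\xi^2+\xi\partial_\xi$ and $v=\xi$. Our hypothesis on $v$ is (\ref{hyp}) below. It holds for every finite irreducible chain, and for finite sums of independent on-off and Ornstein-Uhlenbeck sources. It also fixes a unit for $x$, in which we define
\begin{equation}
c=(1+D)^{-1/2},\qquad b=ca.\label{cb}
\end{equation}
The function $u(x)=P(cX>x\mid\xi_0)$ satisfies
\begin{equation}
(1-c^2)u_{xx}+(b-cv)u_x-Au=0.\label{main}
\end{equation}
We hold $b$ fixed and expand in powers of $c$. At $c=0$ the variables separate, and at $c=1$ we have the backward-forward problem. The results are as follows.

(i) Let $\xi$ be reversible, with pure point spectrum. The coefficients are given by the elementary recursion (\ref{rec}), and the expansion converges for all $D>0$. The Laplace transform and the boundary flux continue analytically to the $c$-plane cut along $c^2\ge1$. This yields a faster series, with an explicit error bound (Theorem 1). For (\ref{pde})-(\ref{norm}) with $a=1$ and $D=.1$, twelve nonzero terms are guaranteed to give the mean to within $10^{-3}$.

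(ii) Under the same assumptions, the series for the transform, the moments and the boundary flux converge absolutely at $D=0$, with terms $O(k^{-6/5})$ (Theorem 2). This solves the fluid model with non-identical sources. The $k$th term is a sum over groups of at most $k$ sources, and the constant in the bound does not depend on $N$. The division of the states into forward and backward ones is never used.

(iii) A modified expansion gives the distribution function at $D=0$, as an absolutely convergent series in $L^2$. It allows a finite buffer and does not need reversibility (Theorem 3).

(iv) For (\ref{pde})-(\ref{norm}), with $\sigma_n=\frac12(\sqrt{b^2+4n}-b)$, the mean is
$$E[X]=\frac{1+D}{a}-\frac{\sigma_1}{(1+D)^{1/2}}-\frac{\sigma_1(\sigma_2-\sigma_1)^2}{(1+D)^{3/2}}-\cdots,\qquad D\ge0.$$
For every fixed $b>0$, this function of $D$ satisfies no algebraic differential equation (Theorem 4).

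Expansions in the strength of the modulation have been used before, when that strength is small \cite{KT,FGR,GBB}. Local perturbations of fluid models are studied in \cite{DL}. Our contribution is an expansion that reaches the singular endpoint. Two of the devices are borrowed from the theory of composite media: the use of coercivity and scaling to reach a cut plane \cite{GP}, and the conformal map that speeds up the series \cite{EM}. The contour in Lemma 3 is that of Flajolet and Odlyzko \cite{FO}. For differential transcendence in other problems about reflected Brownian motion, see the survey \cite{Fr}.

\section{Regular Perturbation Analysis}

Let $H=L^2(\pi)$, with $\la f,h\ra=\int f\bar h\,d\pi$. We assume that $\xi$ has right continuous paths, and that $A$ comes from a closed sectorial form $\cE(f,h)=\la Af,h\ra$ with domain $V$. This covers finite chains and reversible processes. We write
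$$\cE(f)=\re\cE(f,f),\qquad \|f\|_V^2=\|f\|^2+\cE(f),$$
and use $\la\cdot,\cdot\ra$ also for the pairing of $V'$ with $V$. Note that $\cE(1,f)=\cE(f,1)=0$.

Our standing hypothesis is that there are a linear map $B:V\to H$ and constants $\gamma,M>0$ such that
\begin{equation}
\la vf,h\ra=\la Bf,h\ra+\la f,Bh\ra,\qquad \|Bf\|^2\le\gamma\,\cE(f),\qquad \|vf\|\le M\|f\|_V\label{hyp}
\end{equation}
for $f,h\in V$. In particular $B1=0$. For a finite irreducible chain we may take $B=\frac12(1+\Pi)v(1-\Pi)$, where $\Pi$ is the projection on the constants, and use the Poincar\'e inequality.

Next consider $N$ independent sources, so that $A=\sum A_j$ and $v=\sum v_j$. An Ornstein-Uhlenbeck source has $A_j=\lambda_j(-\partial_j^2+\xi_j\partial_j)$ and $v_j=\beta_j\xi_j$, and we take $B_j=\beta_j\partial_j$. For an on-off source, let $2\beta_j$ be the peak rate, $p_j$ the probability of being on, and $\lambda_j$ the sum of the two switching rates. With $e_j=v_j/\|v_j\|$ we take
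$$B_j1=0,\qquad B_je_j=\beta_j\Bigl[2\sqrt{p_j(1-p_j)}+(1-2p_j)e_j\Bigr].$$
In both cases $v_j=B_j+B_j^*$, $B_j^*B_j=\beta_j^2A_j/\lambda_j$ and $B_jB_j^*-B_j^*B_j\le\beta_j^2$. Hence $B=\sum B_j$ has $\|B^*f\|^2\le\|Bf\|^2+\sum\beta_j^2\|f\|^2$, and the Schwarz inequality gives (\ref{hyp}) with
\begin{equation}
\gamma=\sum_j\beta_j^2/\lambda_j,\qquad M^2=4\gamma+\sum_j\beta_j^2.\label{sources}
\end{equation}

We divide $X,v,a$ by $\sqrt\gamma$ and $D$ by $\gamma$, so that {\em from now on $\gamma=1$}. This is the unit used in (\ref{cb}), and (\ref{pde}) is already in this form. The number $b>0$ is fixed throughout.

\subsection{Complex Coefficients}

Let $I=(0,\ell)$ with $0<\ell\le\infty$. For $\varphi\in V$ we consider
\begin{equation}
Lu\equiv du''+(b-cv)u'-rAu=0,\qquad u(0)=\varphi,\quad u(\ell)=0.\label{L}
\end{equation}
Here $d,r,c$ are complex, and the subscripts 1 and 2 denote their real and imaginary parts. We call $(d,r,c)$ {\em admissible} if
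\begin{equation}
d_1>0,\qquad r_1>0,\qquad \omega\equiv1-\frac{|c_2|}{\sqrt{d_1r_1}}>0.\label{adm}
\end{equation}
When $\xi$ is not reversible we always take $r=1$.

Let $\cH=H^1(I;H)\cap L^2(I;V)$, and let $\cH_0$ be the subspace with zero boundary values. On $\cH$ we define the bounded form
\begin{multline}
Q(u,\phi)=\int_I\Bigl[d\la u',\phi'\ra+r\cE(u,\phi)-\frac b2\bigl(\la u',\phi\ra-\la u,\phi'\ra\bigr)\\
+c\bigl(\la u',B\phi\ra-\la Bu,\phi'\ra\bigr)\Bigr]dx.\label{Q}
\end{multline}
By (\ref{hyp}) it equals $-\int_I\la Lu,\phi\ra dx$ when $u$ is smooth and $\phi\in\cH_0$. We therefore interpret $Lu=0$ as $Q(u,\phi)=0$ for all $\phi\in\cH_0$. The real part of the last term in (\ref{Q}) is $-2c_2\im\la u',Bu\ra$, so that
\begin{equation}
\re Q(u,u)\ge\omega\int_I\bigl[d_1\|u'\|^2+r_1\cE(u)\bigr]dx,\qquad u\in\cH.\label{acc}
\end{equation}
Thus (\ref{L}) has at most one solution in $\cH$.

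For existence we introduce a weight and set $Q_\eta(z,\phi)=Q(e^{-\eta x}z,e^{\eta x}\phi)$. Direct computation gives
\begin{multline*}
\re Q_\eta(z,z)=\re Q(z,z)\\
+\int_I\bigl[(b\eta-d_1\eta^2)\|z\|^2-2d_2\eta\im\la z',z\ra-2c_1\eta\re\la Bz,z\ra\bigr]dx.
\end{multline*}
We use half of the right side of (\ref{acc}) to absorb the last two terms. If
\begin{equation}
0<\eta\le\frac b2\left[d_1+\frac{2d_2^2}{\omega d_1}+\frac{2c_1^2}{\omega r_1}\right]^{-1},\label{eta}
\end{equation}
the result is
\begin{equation}
\re Q_\eta(z,z)\ge\frac12\int_I\bigl[\omega d_1\|z'\|^2+\omega r_1\cE(z)+b\eta\|z\|^2\bigr]dx.\label{coer}
\end{equation}

Let $\theta(x)$ be a smooth scalar function of bounded support, with $\theta(0)=1$ and $\theta(\ell)=0$. The Lax-Milgram theorem applied to $Q_\eta$ gives a solution $u=\theta\varphi+e^{-\eta x}z$ with $z\in\cH_0$. The form is affine in $(d,r,c)$, and one $\eta$ serves for all nearby parameters. Hence $z$ is analytic in the parameters. When $\varphi=1$ we have
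\begin{equation}
Q_\eta(z,z)=\int_I\la e^{\eta x}L\theta,z\ra\,dx.\label{energy}
\end{equation}
For $\ell=\infty$ the same construction works with $\theta=e^{-2\eta x}$. We have shown the following.

\begin{lemma}
For admissible $(d,r,c)$, the problem (\ref{L}) has a unique solution $u^\varphi\in\cH$. Near each admissible triple, and for small $\eta>0$, $e^{\eta x}u^\varphi$ is an analytic function of the parameters with values in $\cH$.
\end{lemma}

Now take $\ell=\infty$. For $\varphi,\psi\in V$ we set $\Lambda(\varphi,\psi)=Q(u^\varphi,\phi)$, where $\phi\in\cH$ is any function with $\phi(0)=\psi$. This is analytic in the parameters, and
\begin{equation}
\re\Lambda(\varphi,\varphi)\ge0,\qquad \Lambda(\varphi,1)=\frac b2\la\varphi,1\ra.\label{Lam}
\end{equation}
The first relation is (\ref{acc}). The second follows by taking $\phi=e^{-sx}$ and letting $s\downarrow0$.

We write $u$ for $u^1$, and define the {\em boundary flux} $g\in V'$ by
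$$\la g,\psi\ra=\Lambda(1,\psi)+\frac b2\la1,\psi\ra.$$
Integration by parts shows that this is the weak form of $g=-du'(0)$. Let $U(s)=1-s\int_0^\infty e^{-sx}u\,dx$. The choice $\phi=e^{-\bar sx}\psi$ gives
\begin{equation}
\bigl[ds^2+(b-cv)s-rA\bigr]U(s)=sg,\qquad \re s\ge0.\label{lap}
\end{equation}

\subsection{Real Coefficients}

Here we relate (\ref{L}) to the queue. For $0\le d\le1$ and $-1\le c\le1$ we set
\begin{equation}
Y_t=cS_t-bt+\sqrt{2d}\,W_t,\qquad X_{d,c}=\sup_{t\ge0}\min\Bigl\{Y_t,\ \ell+\inf_{s\le t}Y_s\Bigr\}.\label{Y}
\end{equation}
This is the steady state content of a buffer of size $\ell$, by the formula for two-sided reflection (see \cite{AM}). For $\ell=\infty$ and $c$ as in (\ref{cb}), we have $X_{1-c^2,c}=cX$.

From (\ref{hyp}), $y\la vf,f\ra-\cE(f)\le y^2\|f\|^2$ for real $y$. The Feynman-Kac formula then gives $E[e^{yS_t}]\le e^{y^2t}$, as in \cite{Wu}. (For unbounded $v$ we truncate and use Fatou's lemma.) Let
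$$Z_t=\sup_{s\le t}\bigl(|S_s|+\sqrt2|W_s|\bigr),\qquad T=\sup\{t:Z_t\ge bt\}.$$
Since $S$ has stationary increments, Kolmogorov's continuity estimate gives $E[Z_t^p]\le C_pt^{p/2}$ for $p>2$. Therefore
$$P(T>t)\le\sum_{j\ge0}P\bigl(Z_{2^{j+1}t}\ge2^jbt\bigr)\le C_p'\,b^{-p}t^{-p/2}.$$
Every moment of $T$ thus has a bound that depends on $b$ alone. As $b>0$ was arbitrary, we also have $Z_t/t\to0$ almost surely. Times $t>T$ have $Y_t<0$ and do not contribute to (\ref{Y}), and $Z_T=bT$. Hence
\begin{equation}
0\le X_{d,c}\le bT,\qquad |X_{d,c}-X_{0,\pm1}|\le\bigl(|1\mp c|+\sqrt d\,\bigr)bT.\label{couple}
\end{equation}

Let $d>0$, $r=1$ and $x_t=x-Y_t$. The Markov process $(x_t,\xi_t)$ on the whole line preserves $dx\,d\pi$. After a Fourier transform in $x$, the Feynman-Kac formula identifies its semigroup as $\exp\{-t[dk^2-ik(b-cv)+A]\}$. (By (\ref{hyp}), $v$ has relative bound zero with respect to $A$.) This is the semigroup of the form (\ref{Q}), taken over $\mathbb R$.

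Now kill the process at rate $n$ outside $\bar I$, and let $z_n$ be its $\nu$-resolvent applied to $f\in L^2(I;H)$, where $\nu>0$. Then
$$Q(z_n,\phi)+\nu\int_{\mathbb R}\la z_n,\phi\ra dx+n\int_{\mathbb R\setminus I}\la z_n,\phi\ra dx=\int_I\la f,\phi\ra dx.$$
Taking $\phi=z_n$ shows that $z_n$ is bounded in the energy norm and tends to zero outside $I$. It therefore converges weakly to the solution in $\cH_0$ of $(\nu-L)z=f$. By dominated convergence it also tends to
$$R_\nu f=E\Bigl[\int_0^\tau e^{-\nu t}f(x_t,\xi_t)\,dt\Bigm|\xi_0\Bigr],\qquad \tau=\inf\{t:x_t\notin\bar I\}.$$
With $\theta$ of bounded support as before, we obtain $u-\theta=R_\nu[L\theta+\nu(u-\theta)]$. It\^o's formula for $\theta(x_t)$ turns this into
$$u=E\bigl[e^{-\nu\tau};\ \tau<\infty,\ x_\tau=0\bigm|\xi_0\bigr]+\nu R_\nu u.$$

The last term tends to zero locally in $L^2$ as $\nu\downarrow0$. Indeed, this is true of $\nu R_\nu f$ when $f$ is bounded and has bounded support in $x$, because $x_t\to\infty$. Such $f$ are dense, and the $\nu R_\nu$ are contractions. Finally, the event $\{\tau<\infty,\ x_\tau=0\}$ lies between $\{X_{d,c}>x\}$ and $\{X_{d,c}\ge x\}$. This proves the next lemma.

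\begin{lemma}
For $0<d\le1$, $r=1$, $-1\le c\le1$ and $\varphi=1$, the solution of (\ref{L}) is $u(x)=P(X_{d,c}>x\mid\xi_0)$, almost everywhere.
\end{lemma}

\subsection{The Elliptic Problem}

In this subsection and the next, $\ell=\infty$ and $\xi$ is reversible with pure point spectrum. For an eigenvalue $\lambda$ of $A$ we let $\Pi_\lambda$ be the eigenprojection, and we factor
$$s^2+bs-\lambda=(s-\sigma_\lambda)(s+\delta_\lambda),\qquad \sigma_\lambda=\tfrac12\bigl[\sqrt{b^2+4\lambda}-b\bigr],\quad\delta_\lambda=\sigma_\lambda+b.$$

Equation (\ref{main}) has $(d,r,c)=(1-c^2,1,c)$, which is admissible when $|c_1|<1$. By Lemma 1, $u$ is given in $\cH$ by its Taylor series for $|c|<1$. Consequently
\begin{equation}
U(s;c)=\sum_{k\ge0}c^kU_k(s),\qquad g(c)=\sum_{k\ge0}c^kg_k.\label{series}
\end{equation}
By Lemma 2, $U(s;c)=E[e^{-scX}\mid\xi_0]$ for $0<c<1$. For (\ref{pde})-(\ref{norm}) the flux is $g=cD\sqrt{2\pi}\,e^{\xi^2/2}F(0,\xi)$.

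At $c=0$ we have $u=e^{-bx}$, so that $U_0=b/(s+b)$ and $g_0=b$. With $U_{-1}=0$, (\ref{lap}) gives for $k\ge1$
$$(s^2+bs-A)U_k=s(h_k+g_k),\qquad h_k(s)\equiv vU_{k-1}(s)+sU_{k-2}(s).$$
We apply $\Pi_\lambda$ and set $s=\sigma_\lambda$. For $\lambda=0$ we first divide by $s$ and use $U_k(0)=0$. This determines $g_k$, and then $U_k$:
\begin{equation}
g_k=-\sum_\lambda\Pi_\lambda h_k(\sigma_\lambda),\qquad
U_k(s)=\sum_\lambda\frac{s}{s+\delta_\lambda}\,\Pi_\lambda\frac{h_k(s)-h_k(\sigma_\lambda)}{s-\sigma_\lambda}.\label{rec}
\end{equation}
For finite chains and for the sources in (\ref{sources}) these sums are finite. The $U_k$ are then rational in $s$, and their inverse transforms are sums of polynomials times $e^{-\delta_\lambda x}$.

To go beyond the strip $|c_1|<1$ we rescale $x$. Let $\rho=\sqrt{1-c^2}$ be the principal branch on the cut plane $c^2\notin[1,\infty)$. There
\begin{equation}
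(\re\rho)^2-c_2^2=\tfrac12\bigl[\,|1-c^2|+1-|c|^2\bigr]>0,\label{cut}
\end{equation}
so $(\rho,\rho,c)$ is admissible. Let $\tilde u$ be the corresponding solution with $\varphi=1$. For real $c$, uniqueness gives $\tilde u(y)=u(\rho y)$. Hence for $s>0$ the formulas
\begin{equation}
U(s;c)=1-\rho s\int_0^\infty e^{-\rho sy}\tilde u(y)\,dy,\qquad g(c)=(1-c^2+b-cv-A)U(1;c)\label{cont}
\end{equation}
continue $U$ and $g$ to the cut plane. By (\ref{lap}) at $s=\rho$, $g(c)$ is also the flux of $\tilde u$.

The map $c=2w/(1+w^2)$ takes the unit disc onto the cut plane, and (\ref{cb}) corresponds to $w=\sqrt{1+D}-\sqrt D$. In this variable
\begin{equation}
g=b+\sum_{k\ge1}w^kG_k,\qquad G_k=\sum_{0\le j<k/2}(-1)^j\binom{k-j-1}{j}2^{k-2j}g_{k-2j}.\label{wseries}
\end{equation}
To bound the $G_k$, let $\Lambda$ belong to $(\rho,\rho,c)$, and let $\varphi\in V$ have mean zero. By (\ref{Lam}), for every complex $t$,
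$$0\le\re\Lambda(\varphi+t,\varphi+t)=\re\Lambda(\varphi,\varphi)+\re\bigl[t\la g,\varphi\ra\bigr]+\frac b2|t|^2.$$
Minimizing over $t$ gives $|\la g,\varphi\ra|^2\le2b\re\Lambda(\varphi,\varphi)$. The right side is harmonic in $w$. At $w=0$ we have $u^\varphi=\sum e^{-\delta_\lambda x}\Pi_\lambda\varphi$, so that $\Lambda(\varphi,\varphi)=\frac12\la(b^2+4A)^{1/2}\varphi,\varphi\ra$. We average over circles centered at $w=0$ and use Parseval's identity. This completes the proof of the following.

\begin{theorem}
Assume (\ref{hyp}) with $\gamma=1$, and let $\xi$ be reversible with pure point spectrum. For every $a>0$ and $D>0$, the transform $E[e^{-scX}\mid\xi_0]$ and the flux $g$ are given by (\ref{series}) and (\ref{rec}). The corresponding series for $P(cX>x\mid\xi_0)$ converges in $\cH$. For fixed $b,s>0$, $U$ and $g$ are analytic in the cut plane $c^2\notin[1,\infty)$. The series (\ref{wseries}) converges for $|w|<1$, and for $\varphi\in V$ of mean zero
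\begin{equation}
\sum_{k\ge1}|\la G_k,\varphi\ra|^2\le b\,\bigl\la(b^2+4A)^{1/2}\varphi,\varphi\bigr\ra.\label{bessel}
\end{equation}
\end{theorem}

The mean can be read off from $g$. Suppose that $A\chi=v$ with $\chi$ of mean zero, as is possible in all of our examples. We pair (\ref{lap}) with $1-cs\chi$ and compare the coefficients of $s^2$, to get
\begin{equation}
E[X]=\frac{D+\la v,\chi\ra}{a}+\frac{\la g,\chi\ra}{b}.\label{mean}
\end{equation}
For (\ref{pde})-(\ref{norm}) we have $\chi=\xi$, and by parity only odd $k$ contribute. By (\ref{bessel}), dropping the terms $k\ge K$ of (\ref{wseries}) changes $E[X]$ by at most
$$\frac{(b^2+4)^{1/4}}{\sqrt b}\,\frac{w^K}{\sqrt{1-w^2}}.$$
For $a=1$, $D=.1$ and $K=25$ this is less than $10^{-3}$. As $D\to0$ with $a$ fixed, $O(D^{-1/2}|\log D|)$ terms suffice for a given accuracy.

\subsection{The Backward-Forward Problem}

The point $c=1$ lies on the boundary of the disc of analyticity obtained above, and the coercivity vanishes there. We shall combine a bound for complex $c$ with the estimate (\ref{couple}) for real $c$. Fix a small absolute constant $\epsilon_0>0$ and let
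$$\cD=\bigl\{c\ne\pm1:\ |c|\le1+\epsilon_0,\ \ |\arg(1-c)|\le.9\pi,\ \ |\arg(1+c)|\le.9\pi\bigr\}.$$

Suppose that $f(c)=\sum f_kc^k$ is analytic on $\cD$, with values in a Hilbert space. Suppose also that for some vectors $f_\pm$ and some $0<\alpha\le1$,
\begin{equation}
\|f(c)\|\le C_0\quad(c\in\cD),\qquad \|f(c)-f_\pm\|\le C_0|1\mp c|^\alpha\quad(-1<c<1).\label{hol}
\end{equation}
To estimate $f_k$ we may pair with a unit vector, and so take $f$ to be scalar. Let $\zeta=1-c$. On the sector $0<|\zeta|<\epsilon_0$, $0<\arg\zeta<.9\pi$, consider
$$(f-f_+)\exp\Bigl[-\alpha\log\zeta-\frac{i\alpha}{1.8\pi}\log^2\zeta\Bigr].$$
The exponential has modulus $|\zeta|^{-\alpha(1-\arg\zeta/(.9\pi))}$. The function is thus $O(C_0)$ on the boundary of the sector, and $O(|\zeta|^{-\alpha})$ near the vertex. By the Phragm\'en-Lindel\"of principle it is $O(C_0)$ throughout. The same argument applies for $\arg\zeta<0$ and at $c=-1$. Therefore
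$$|f-f_\pm|\le CC_0|1\mp c|^{2\alpha/5};\qquad |1\mp c|\le\epsilon_0,\quad|\arg(1\mp c)|\le.54\pi.$$

We subtract from $f$ the affine function with values $f_\pm$ at $\pm1$, which does not change $f_k$ for $k\ge2$. In Cauchy's formula we use the four segments $|\arg(1\mp c)|=.54\pi$, $|1\mp c|\le\epsilon_0$, joined by two arcs centered at the origin. The arcs have radius greater than one, and contribute an exponentially small amount. On the segments $|c|\ge1+t/10$, where $t=|1\mp c|$. They contribute at most $CC_0\int_0^{\epsilon_0}t^{2\alpha/5}(1+t/10)^{-k-1}dt$. We thus have the following.

\begin{lemma}
If (\ref{hol}) holds, then $\|f_k\|\le C_\alpha C_0\,k^{-1-2\alpha/5}$ for $k\ge1$, and $\sum f_k=f_+$.
\end{lemma}

We now verify (\ref{hol}). Below, $C$ and $\kappa$ denote positive constants that depend only on $b$ and $M$. For $c\in\cD$ near $\pm1$ we have $|\arg\rho|\le.46\pi$ and $|c_2|\le|\rho|^2$. Away from $\pm1$ we use (\ref{cut}) and compactness. It follows that for $(\rho,\rho,c)$,
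\begin{equation}
\re\rho\ge\kappa|\rho|,\qquad\omega\ge\kappa,\qquad c\in\cD.\label{unif}
\end{equation}
After decreasing $\kappa$, we may take $\eta=\kappa|\rho|$ in (\ref{eta}).

With $\theta=e^{-2\eta y}$ we have
$$e^{\eta y}L\theta=e^{-\eta y}\bigl[4\rho\eta^2-2\eta(b-cv)\bigr],$$
whose norm in $L^2(I;H)$ is at most $C\eta^{1/2}$. By (\ref{coer}) and (\ref{energy}), the norm of $z$ in this space is at most $C\eta^{-1/2}$. The same relations then give $|\rho|\int\cE(z)\,dy\le C$. Since $e^{\eta y}\tilde u=e^{-\eta y}+z$, we obtain $\int e^{2\eta y}\|\tilde u\|_V^2dy\le C/|\rho|$. The Schwarz inequality yields
\begin{equation}
|\rho|^n\int_0^\infty y^{n-1}\|\tilde u(y)\|_V\,dy\le C_n;\qquad n\ge1,\quad c\in\cD.\label{mom}
\end{equation}
In view of (\ref{cont}), $\|U(s;c)\|_V\le1+Cs$ and $\|g(c)\|_{V'}\le C$ on $\cD$. The function $n\rho^n\int y^{n-1}\tilde u\,dy$ is also bounded there. It continues the conditional moment $E[X_{1-c^2,c}^n\mid\xi_0]$. Its Taylor coefficients are $(-1)^nU_k^{(n)}(0)$, since by Lemma 1 $U$ is jointly analytic near $s=c=0$.

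For real $c$, Lemma 2 and (\ref{couple}) give the second condition in (\ref{hol}) with $\alpha=1/2$, both for $U(s;c)$ and for the moments. The limits $f_\pm$ are the conditional transform and moments of $X_{0,\pm1}$. For $\varphi$ in the domain of $A$ and real $c$, (\ref{lap}) reads
\begin{equation}
\la g(c),\varphi\ra=\bigl\la U(s;c),\,[(1-c^2)s+b-cv-s^{-1}A]\varphi\bigr\ra,\qquad s>0.\label{gU}
\end{equation}
Taking $s=1$, we see that $\la g,\varphi\ra$ satisfies (\ref{hol}) with $\alpha=1/2$ and $C_0=C(\|\varphi\|+\|A\varphi\|)$. To identify its limit we let $c\uparrow1$ in (\ref{gU}), and then $s\to\infty$. Since $U(s;1)\to P(X=0\mid\xi_0)$, the flux becomes $a-v$ times the boundary mass. Lemma 3 now gives our main result.

\begin{theorem}
Under the assumptions of Theorem 1, the coefficients (\ref{rec}) satisfy
$$\|U_k(s)\|+\|U_k^{(n)}(0)\|\le Ck^{-6/5},\qquad |\la g_k,\varphi\ra|\le Ck^{-6/5}\bigl(\|\varphi\|+\|A\varphi\|\bigr)$$
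for $k,n\ge1$, $s>0$ and $\varphi$ in the domain of $A$. The constant depends only on $b$, $M$, $s$ and $n$. For the fluid queue, where $D=0$ and $b=a$, and for real $\varphi$,
\begin{gather}
E[e^{-sX}\mid\xi_0]=\sum_{k\ge0}U_k(s),\qquad E[X^n\mid\xi_0]=(-1)^n\sum_{k\ge0}U_k^{(n)}(0),\\
E\bigl[(a-v(\xi_0))\varphi(\xi_0);\ X=0\bigr]=\sum_{k\ge0}\la g_k,\varphi\ra.
\end{gather}
\end{theorem}

Consider again the sources in (\ref{sources}). We expand $v=\sum v_j$ in (\ref{rec}). Each resulting term of $U_k$ or $g_k$ involves at most $k$ sources. For fixed $K$, the terms up to order $K$ thus require $O(N^K)$ arithmetic operations and square roots, and the remainder is $O(c^KK^{-1/5})$. If $b$ is fixed and $\sum\beta_j^2$ is bounded, a prescribed accuracy is reached at a cost polynomial in $N$, uniformly in $D\ge0$.

As an illustration, (\ref{mean}) extends to $D=0$ by continuity, with $\chi=\sum v_j/\lambda_j$. Its first terms are
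$$E[X]=\frac Da+\sum_j\frac{E[v_j^2]}{a\lambda_j}-c\sum_j\frac{E[v_j^2]}{\lambda_j\delta_{\lambda_j}}+c^2\sum_j\frac{E[v_j^3]}{\delta_{\lambda_j}^3\sqrt{b^2+4\lambda_j}}+\cdots.$$

\subsection{Finite Buffers and Non-Reversible Sources}

The continuation (\ref{cont}) used both reversibility and the scale invariance of the half-line. Without these, we reach the fluid model along a different curve. We take $b=a$, any $0<\ell\le\infty$, and $(d,r,c)=(\rho,1,c)$.

On the closed unit disc, with $\pm1$ removed, (\ref{cut}) gives $\re\rho>|c_2|\ge c_2^2$. Also $\omega\to1$ as $c\to\pm1$ in $\cD$. If $\epsilon_0$ is small enough, this triple is therefore admissible on $\cD$ and satisfies (\ref{unif}). Since now $r=1$, (\ref{eta}) allows $\eta=\kappa$. We use (\ref{coer}) and (\ref{energy}) with a fixed $\theta$, and find that $u$ is bounded in $L^2(I;H)$ for $c\in\cD$. The bound depends only on $a$, $M$ and $\ell$.

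Let $f_\pm(x)=P(X_{0,\pm1}>x\mid\xi_0)$. For real $c$ we have $|u-f_\pm|\le1$ by Lemma 2. Hence, by (\ref{couple}),
$$\int_I\|u-f_\pm\|^2dx\le E|X_{\rho,c}-X_{0,\pm1}|\le C|1\mp c|^{1/4}.$$
Thus (\ref{hol}) holds with $\alpha=1/8$.

We write $u=\sum c^ku_k$ and expand $\rho$ by the binomial theorem. Then $u_0=(e^{-ax}-e^{-a\ell})/(1-e^{-a\ell})$, and for $k\ge1$ the function $u_k\in\cH_0$ is the unique solution of
\begin{equation}
u_k''+au_k'-Au_k=vu_{k-1}'-\sum_{1\le j\le k/2}(-1)^j\binom{1/2}{j}u_{k-2j}''.\label{fin}
\end{equation}
The left side does not contain $v$, and on each eigenspace of $A$ it is a scalar operator with constant coefficients. For finite chains and for the sources in (\ref{sources}), each $u_k$ is a finite sum of polynomials times exponentials. Lemma 3 gives the following.

\begin{theorem}
Assume (\ref{hyp}) with $\gamma=1$, where $\cE$ is sectorial but need not be symmetric. Let $X$ be the steady state content of the fluid queue ($D=0$) with spare capacity $a>0$ and buffer size $0<\ell\le\infty$. Then
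$$P(X>x\mid\xi_0)=\sum_{k\ge0}u_k(x),\qquad 0<x<\ell,$$
in $L^2(dx\,d\pi)$, with $u_k$ given by (\ref{fin}). For $k\ge1$ the norm of $u_k$ is at most $Ck^{-21/20}$, where $C$ depends only on $a$, $M$ and $\ell$.
\end{theorem}

\subsection{Ornstein-Uhlenbeck Drift}

We return to (\ref{pde})-(\ref{norm}), where the recursion takes a simpler form. With $\partial^*=\xi-\partial$ we have $A=\partial^*\partial$ and $v=\partial+\partial^*$, and $He_n=(\partial^*)^n1$ are the Hermite polynomials. For $d=1-c^2$ and $r=1$, the operator in (\ref{lap}) is
$$s^2+bs-(\partial^*+cs)(\partial+cs).$$
At $s=\sigma_n$ it annihilates
$$\phi_n=(\partial^*+c\sigma_n)^ne^{-c\sigma_n\partial^*}1=\sum_{p=0}^n\sum_{q\ge0}\binom np(c\sigma_n)^p\frac{(-c\sigma_n)^q}{q!}He_{n-p+q}.$$
This sum converges in the domain of $A$, locally uniformly in $c$. Hence $\la g,\phi_n\ra=0$ for $n\ge1$ and $-1<c<1$.

By (\ref{rec}), $g_k$ is a polynomial of degree at most $k$, with the parity of $k$. We may therefore write
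$$\la g,He_j\ra=b(-c)^j\sum_{l\ge0}\mu_{j,l}\,c^{2l}.$$
Since $\la g,1\ra=b$, we have $\mu_{0,0}=1$ and $\mu_{0,l}=0$ for $l\ge1$. For $j\ge1$ the relation $\la g,\phi_j\ra=0$ becomes
\begin{equation}
\mu_{j,l}=-\sum_{\substack{0\le p\le j,\ 0\le q\le l\\(p,q)\ne(0,0)}}\binom jp\frac{(-1)^p\sigma_j^{p+q}}{q!}\,\mu_{j-p+q,\,l-q}.\label{mu}
\end{equation}
By induction, first on $l$ and then on $j$, $\mu_{j,l}$ is a polynomial in $\sigma_1,\ldots,\sigma_{j+l}$ with rational coefficients. We set $m_n=\mu_{1,n-1}$. Then (\ref{mean}) and Theorem 2 give
\begin{equation}
E[X]=\frac{1+D}{a}-\sum_{n\ge1}\frac{m_n}{(1+D)^{n-1/2}},\qquad D\ge0.\label{OU}
\end{equation}
With $t_j=\sigma_j-\sigma_1$, the first coefficients are
$$m_1=\sigma_1,\qquad m_2=\sigma_1t_2^2,\qquad m_3=2\sigma_1t_2^4+\sigma_1\bigl(\sigma_2-\tfrac12\sigma_1\bigr)t_3(t_3^2-3t_2^2).$$

It is natural to ask whether (\ref{OU}) can be summed. We first show that $\sigma_n$ never cancels out of $m_n$. Let $0<y_0<y_1<\cdots$, and let ${\cal V}(y_0,\ldots,y_{j-1})>0$ be the volume of the set
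$$\{0\le x_0\le\cdots\le x_{j-1},\ \ x_i\le y_i\},$$
with ${\cal V}=1$ for $j=0$. By iterating $R(x)=R(y)-\int_x^yR'$, we obtain for any polynomial $R$ the Abel-Goncharov formula (see \cite{KY})
\begin{equation}
R(0)=\sum_{j\ge0}(-1)^j{\cal V}(y_0,\ldots,y_{j-1})R^{(j)}(y_j).\label{gon}
\end{equation}

Fix $n\ge1$. In the recursion (\ref{mu}), replace $\sigma_n$ by the other root $-\delta_n$ of $s^2+bs=n$. The $\mu_{j,l}$ with $j+l<n$ do not change. Let $\Delta_j$ be the change in $\mu_{j,n-j}$. For $1\le j<n$ only the terms with $p=0$ are affected, and so $\sum_{q=0}^{n-j}\sigma_j^q\Delta_{j+q}/q!=0$. This says that $R(x)=\sum_{j=1}^n\Delta_jx^{j-1}/(j-1)!$ has $R^{(j-1)}(\sigma_j)=0$ for $j<n$. By (\ref{gon}),
\begin{equation}
\Delta_1=(-1)^{n-1}{\cal V}(\sigma_1,\ldots,\sigma_{n-1})\,\Delta_n.\label{D1}
\end{equation}

To find $\Delta_n$ we introduce the formal series $\Psi(z)=\sum_j\mu_{j,0}(-z)^j/j!$, and write $[z^n]$ for the coefficient of $z^n$. By (\ref{mu}), $\Psi$ is the unique series with $\Psi(0)=1$ and $[z^j]e^{\sigma_jz}\Psi=0$ for all $j\ge1$. Also
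$$\Delta_n=(-1)^{n+1}n!\,[z^n]e^{-\delta_nz}\Psi(z).$$
Let $\alpha_j=(-1)^j{\cal V}(\delta_0,\ldots,\delta_{j-1})$. Applying (\ref{gon}) to each power of $x$ gives
\begin{equation}
\sum_{j\ge0}\alpha_jz^je^{\delta_jz}=1.\label{one}
\end{equation}
We set $\Phi(z)=\sum_j\alpha_j\delta_jz^je^{\delta_jz}$. If $s^2+bs=n$, then $(s+\delta_j)(s+b-\delta_j)=n-j$. Using (\ref{one}) twice, we get
\begin{align*}
[z^n]e^{sz}\bigl(\Phi(z)-s-b\bigr)&=\sum_{j\le n}\alpha_j(\delta_j-s-b)\frac{(s+\delta_j)^{n-j}}{(n-j)!}\\
&=\alpha_n(\sigma_n-s)-\frac{s^{n-1}}{(n-1)!}.
\end{align*}
Since $(s+b)s^n/n!=s^{n-1}/(n-1)!$, this reduces to
$$[z^n]e^{sz}\Phi(z)=\alpha_n(\sigma_n-s).$$
The case $s=\sigma_n$, for all $n$, together with $\Phi(0)=b$, shows that $\Phi=b\Psi$. The case $s=-\delta_n$ then shows that $\Delta_n\ne0$. By (\ref{D1}), $\Delta_1\ne0$.

Now regard $m_n$ as a polynomial in $\sigma_n$ and reduce it modulo $s^2+bs-n$. This gives $m_n=R_0+R_1\sigma_n$, with $R_0$ and $R_1$ in the field $\mathbb Q(b,\sigma_1,\ldots,\sigma_{n-1})$. Moreover $R_1=-\Delta_1/(\sigma_n+\delta_n)\ne0$. By induction on $n$,
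\begin{equation}
\mathbb K\equiv\mathbb Q(b,m_1,m_2,\ldots)=\mathbb Q\bigl(b,\sqrt{b^2+4},\sqrt{b^2+8},\ldots\bigr).\label{field}
\end{equation}

This algebraic extension of $\mathbb Q(b)$ has infinite degree. If $b$ is transcendental, the $b^2+4n$ are distinct irreducible elements of $\mathbb Q[b]$, and so are independent modulo squares. If $b$ is algebraic, its minimal polynomial has a simple root modulo $p$ for infinitely many odd primes $p$. For such $p$, Hensel's lemma embeds $\mathbb Q(b)$ in $\mathbb Q_p$ with $b\in\mathbb Z_p$. We choose $n\ge1$ with $b^2+4n\equiv p\pmod{p^2}$. Then $\sqrt{b^2+4n}$ has valuation $1/2$. Thus infinitely many primes ramify in $\mathbb K$, and it is not a number field.

We now use a classical consequence of Hurwitz's recursion \cite{Hu,DeL}. If a power series over $\mathbb C$ satisfies a nontrivial algebraic differential equation, then all of its coefficients lie in one finitely generated extension of $\mathbb Q$. Suppose that $E[X]$ satisfied such an equation in $D$, on some interval, with $b$ fixed. This property is preserved by algebraic changes of both variables. With $\epsilon=1/(1+D)$ it would hold for
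$$\sum_{n\ge1}m_n\epsilon^{n-1}=\frac1{b\epsilon}-\frac{E[X]}{\sqrt\epsilon}$$
on an interval, and so for all $|\epsilon|<1$. A subfield of a finitely generated field is finitely generated. Hence $\mathbb K$ would have finite degree over $\mathbb Q(b)$, which is a contradiction. We collect the results of this subsection below.

\begin{theorem}
For the problem (\ref{pde})-(\ref{norm}) and its fluid limit, the mean queue length is given by (\ref{mu}) and (\ref{OU}) for all $a>0$ and $D\ge0$. Fix any $b>0$ and let $a=b\sqrt{1+D}$. Then $y(D)=E[X]$ satisfies no equation $P(D,y,y',\ldots,y^{(m)})=0$ on any interval, where $P$ is a nonzero polynomial with complex coefficients.
\end{theorem}

\section{Conclusion}

The limit $D\to0$ is singular, and the density develops the boundary and corner layers found in \cite{DK}. We have seen that for reversible inputs satisfying (\ref{hyp}), with pure point spectrum, the transform, the moments and the boundary flux are nevertheless given by one series for all $0\le D<\infty$. The elliptic perturbation thereby becomes a way of solving the backward-forward problem, including the case of non-identical sources.

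Theorem 4 indicates why (\ref{pde})-(\ref{norm}) has not been solved in closed form. It rules out any finite expression built from elementary, Airy, parabolic cylinder or hypergeometric functions of $D$. This remains so if the parameters and constants in the expression are arbitrary functions of $b$, such as the infinite products in \cite{KM}. It does not rule out an infinite product in which every factor depends on $D$.

We do not claim that the exponents $6/5$ and $21/20$ are sharp, and we have not determined the corner layer function $f(\tau)$ of \cite{DK}. We expect the corner layer to govern the behavior of $m_n$ as $n\to\infty$. If so, the recursion (\ref{mu}) would offer a way of computing it.

\end{document}
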